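# A short proof of asymptotic normality for two step estimation via the Dantzig selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two step estimator of Fujimori and Tsukuda (2024), which selects variables by the Dantzig selector and then solves an estimating equation containing an estimated, possibly infinite-dimensional, nuisance parameter. Their main theorem asserts that this estimator has a Gaussian limit in $\ell^2$. We reduce it to the ordinary central limit theorem by one Taylor expansion and one telescoping sum. The printed moment assumption needs a correction: a counterexample shows that a fourth moment of the envelope is not enough. A fifth moment suffices, and no smaller exponent does. The same argument applies to ergodic time series and diffusion processes.

## 1 Introduction

The Dantzig selector of Candès and Tao (2007) estimates a sparse parameter by minimizing the $l_1$ norm under a constraint on the score; see also Bickel et al. (2009). Its basic setting is the regression model
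$$Y_i=\theta_0^\top Z_i+\epsilon_i,\qquad i=1,\dots,n .$$
Suppose that the conditional variance of $\epsilon_i$ is $\sigma^2(Z_i;h_0)$, where $h_0$ is an unknown point of a metric space $H$. In low dimensions, efficiency is gained by weighting with an estimated variance, as in Carroll (1982) and Robinson (1987).

Fujimori and Tsukuda (2024), hereafter FT, combine the two ideas. They estimate the support of $\theta_0$ by the Dantzig selector, and apply weighted least squares on it with a consistent estimator $\hat h_n$. Their main result is Theorem 2.9, which builds on the selection result in their Theorem 2.2. It gives the weak convergence of the rescaled error in $\ell^2$.

The difficulty is that $\hat h_n$ is computed from the same data and has no rate of convergence. FT proceed in three stages.

1. They apply the functional central limit theorem of Nishiyama (2000, Proposition 4.5). This martingale version of the theorem of Jain and Marcus (1975) rests on Bernstein-type inequalities and chaining with truncation.
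2. They apply the $Z$-estimation theorem of Nishiyama (2009), which presupposes consistency of the estimator.
3. They apply the convergence criterion for Hilbert spaces in van der Vaart and Wellner (1996).

For i.i.d. data, the shortest earlier route to the first stage that we know is the textbook proof of the Jain–Marcus theorem; see Ledoux and Talagrand (1991, Chapter 14). It symmetrizes, conditions on the data, establishes sub-Gaussian bounds for Rademacher sums, and then chains. Nishiyama (2026) proposes another approach, through an infinite-dimensional Lenglart inequality, on which we do not rely.

This paper makes three contributions. First, we give a self-contained proof in which only the chain remains, and only for first moments. It needs no symmetrization, exponential tail bound, truncation of the errors, functional limit theorem or preliminary consistency proof. The whole argument consists of the two proofs in Section 2 and the two lemmas in Subsection 5.1. Second, we show that the theorem is false under the printed fourth moment condition, and we find the sharp exponent. Third, we treat time series and diffusion processes by one common argument.

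The tools have well-known origins. Lemma 5.1 is an inequality of Nemirovski's type; see Dümbgen et al. (2010). Its martingale form and the log-sum-exp method appear in Nishiyama (2022, Appendix A1.1), and FT quote that inequality for their first step. Our observation is that it also settles the second step. Chaining goes back to Kolmogorov and Dudley (1967), and the link between the Jain–Marcus theorem and type 2 inequalities is due to Zinn (1977). Removing a nuisance estimator by equicontinuity is standard; see Andrews (1994).

Section 2 contains the main theorem. Sections 3 and 4 give the versions for time series and diffusion processes. The two lemmas and the remaining proofs are in Section 5.

We write $v_T$ for the sub-vector of $v$ indexed by $T$, and $v_{(T)}$ for $v$ with its other coordinates set to zero. We regard $\mathbb R^p$ as a subspace of $\ell^2$. The letter $C$ denotes constants independent of $n$. As in FT, all estimators are taken to be measurable. A metric space $(H,d_H)$ satisfies the *entropy condition* if its covering numbers obey
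$$\int_0^1\sqrt{\log N(H,d_H,\eta)}\,d\eta<\infty,\quad\text{equivalently}\quad \sum_{k\ge1}2^{-k}\sqrt{\log N(H,d_H,2^{-k})}<\infty .$$

## 2 Two step estimation for linear regression models

In the model of Section 1, let the pairs $(Z_i,\epsilon_i)$ be independent and the $Z_i\in\mathbb R^p$ identically distributed, with
$$E[\epsilon_i\mid Z_i]=0,\qquad E[\epsilon_i^2\mid Z_i]=\sigma^2(Z_i;h_0).$$
The dimension $p$ may grow with $n$. Let $T_0$ be the support of $\theta_0\in\Theta\subset\mathbb R^p$, and put $s=|T_0|$ and $\theta_{\min}=\min_{j\in T_0}|\theta_{0j}|$. The first step is defined by
$$\psi_n(\theta)=\frac1n\sum_{i=1}^nZ_i(Y_i-\theta^\top Z_i),\qquad \hat\theta_n\in\arg\min\{\|\theta\|_1:\theta\in\Theta,\ \|\psi_n(\theta)\|_\infty\le\lambda_n\},$$
and $\hat T_n=\{j:|\hat\theta_{nj}|>\tau_n\}$. Put $c_n=\|\psi_n(\hat\theta_n)-\psi_n(\theta_0)\|_\infty$.

**Assumption 2.1.** For some $\delta>0$, the following hold with probability tending to one.

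(i) $\|\psi_n(\theta_0)\|_\infty\le\lambda_n$.

(ii) Whenever $\theta_0+v\in\Theta$ and $\|v_{T_0^c}\|_1\le\|v_{T_0}\|_1$,
$$|v^\top\{\psi_n(\theta_0+v)-\psi_n(\theta_0)\}|\ge\delta\|v_{T_0}\|_1\|v\|_\infty .$$

Condition (ii) follows from inequality (2.1) of FT and their condition $F_\infty>\delta$. The next result is their Theorem 2.2. Its proof is the usual cone argument, which they also use, and we include it for completeness.

**Theorem 2.2.** *Under Assumption 2.1, with probability tending to one,*
$$\|\hat\theta_n-\theta_0\|_\infty\le 2c_n/\delta\le4\lambda_n/\delta .$$
*If in addition*
$$P(2c_n/\delta<\tau_n<\theta_{\min}/2)\to1,\tag{2.1}$$
*then $P(\hat T_n=T_0)\to1$.*

*Proof.* Work on the event where (i) and (ii) hold, and put $v=\hat\theta_n-\theta_0$. Since $\theta_0$ is feasible, $c_n\le2\lambda_n$ and
$$\|\theta_0\|_1\ge\|\theta_0+v\|_1\ge\|\theta_0\|_1-\|v_{T_0}\|_1+\|v_{T_0^c}\|_1 .$$
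Thus (ii) applies, and gives $\delta\|v_{T_0}\|_1\|v\|_\infty\le c_n\|v\|_1\le2c_n\|v_{T_0}\|_1$. The bound follows, because $v_{T_0}=0$ forces $v=0$. Finally, if $\|v\|_\infty<\tau_n<\theta_{\min}/2$, then $|\hat\theta_{nj}|>\tau_n$ exactly when $j\in T_0$. ∎

For the second step, suppose as in FT that $\sigma^2(z;h)>0$ depends on $z$ only through $u=z_{T_0}$, and write it also as $\sigma^2(u;h)$. This function, the set $T_0$, the pair $(H,h_0)$ and the law of $U_i=Z_{iT_0}$ do not vary with $n$. Put
$$\Psi_{nT}(\theta_T,h)=\frac1n\sum_{i=1}^n\frac{Z_{iT}(Y_i-\theta_T^\top Z_{iT})}{\sigma^2(Z_{i(T)};h)} .$$
The two step estimator is any $\tilde\theta_n$ satisfying
$$\tilde\theta_{n\hat T_n^c}=0,\qquad \|\Psi_{n\hat T_n}(\tilde\theta_{n\hat T_n},\hat h_n)\|_2=o_p(n^{-1/2}).$$
The second requirement is the meaning of "$\approx0$" in the theorem of Nishiyama (2009) that FT apply.

**Assumption 2.3.**

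(i) The matrix $I=E[U_1U_1^\top/\sigma^2(U_1;h_0)]$ is finite and invertible.

(ii) The space $(H,d_H)$ satisfies the entropy condition, $\hat h_n\in H$, and $d_H(\hat h_n,h_0)=o_p(1)$.

(iii) There is a measurable function $L$ such that, for all $u$ and all $g,h\in H$,
$$|\sigma^{-2}(u;g)-\sigma^{-2}(u;h)|\le L(u)\,d_H(g,h),$$
and $K:=E[\|U_1\|_2^2L(U_1)^2\sigma^2(U_1;h_0)]<\infty$.

(iv) The vectors $\zeta_i=U_i\epsilon_i/\sigma^2(U_i;h_0)$ satisfy Lindeberg's condition: for every $\eta>0$,
$$\frac1n\sum_{i=1}^nE\big[\|\zeta_i\|_2^2\,1\{\|\zeta_i\|_2>\eta\sqrt n\}\big]\to0 .$$

Condition (iv) follows from (i) when $(U_i,\epsilon_i)$ is an i.i.d. sequence. Let $\iota:\mathbb R^s\to\ell^2$ be the isometry that places a vector in the coordinates $T_0$.

**Theorem 2.4.** *Let Assumptions 2.1 and 2.3 and condition (2.1) hold. Then*
$$\sqrt n(\tilde\theta_n-\theta_0)\to^d\iota G\quad\text{in }\ell^2,\qquad G\sim\mathcal N_s(0,I^{-1}).$$
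*The limit is the centered Gaussian element with $\langle v,\iota G\rangle\sim\mathcal N(0,v_{T_0}^\top I^{-1}v_{T_0})$ for all $v\in\ell^2$.*

*Proof.* Put
$$M_n(h)=\frac1{\sqrt n}\sum_{i=1}^n\frac{U_i\epsilon_i}{\sigma^2(U_i;h)},\qquad J_n(h)=\frac1n\sum_{i=1}^n\frac{U_iU_i^\top}{\sigma^2(U_i;h)},$$
so that $\sqrt n\,\Psi_{nT_0}(\theta_{T_0},h)=M_n(h)-J_n(h)\sqrt n(\theta-\theta_0)_{T_0}$.

By the Cauchy–Schwarz inequality, $E[\|U_1\|_2^2L(U_1)]\le\sqrt{K\operatorname{tr}I}$. Therefore
$$\|J_n(\hat h_n)-J_n(h_0)\|_2\le d_H(\hat h_n,h_0)\,\frac1n\sum_{i=1}^n\|U_i\|_2^2L(U_i)=o_p(1),$$
and $J_n(\hat h_n)\to^pI$ by the law of large numbers.

Next apply Lemma 5.2 with $L_i=\|U_i\|_2L(U_i)$ and with $\mathcal F_i$ generated by $Z_1,\dots,Z_n,\epsilon_1,\dots,\epsilon_i$. The quantity $Q_n$ of that lemma has mean $K$, so $M_n(\hat h_n)=M_n(h_0)+o_p(1)$.

By Theorem 2.2, with probability tending to one, $\hat T_n=T_0$ and $J_n(\hat h_n)$ is invertible. On this event,
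$$\sqrt n(\tilde\theta_n-\theta_0)=\iota\,J_n(\hat h_n)^{-1}\{M_n(h_0)+o_p(1)\}.\tag{2.2}$$
Lindeberg's theorem gives $M_n(h_0)\to^d\mathcal N_s(0,I)$. Slutsky's lemma and the continuity of $\iota$ finish the proof. ∎

**Remark 2.5.** We compare Theorem 2.4 with the printed Theorem 2.9 of FT.

(i) *Covariance.* The printed covariance has $I$ in place of $I^{-1}$. This is a misprint, as their Lemmas 2.7 and 2.8 show.

(ii) *Errors.* FT do not say whether the errors are identically distributed. Condition (iv) loses nothing under either reading. The $\zeta_i$ have a common covariance, so (2.2) and Feller's converse to Lindeberg's theorem show that (iv) is necessary for the conclusion.

(iii) *Moments.* Condition (iii) is the square integrability of the Lipschitz coefficient that the Jain–Marcus theorem also requires. FT assume instead that $\sigma^2\ge c>0$, and that one function $\Lambda(u)$ bounds $\sup_{\theta\in\Theta}|\theta_{T_0}^\top u|$, $\sup_h\sigma^2(u;h)$ and the Lipschitz constant of $\sigma^2(u;\cdot)$.

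The set $\Theta_{T_0}=\{\theta_{T_0}:\theta\in\Theta\}$ must span $\mathbb R^s$ if an estimator with values in it is to have a nondegenerate limit. Hence $\|u\|_2\le C\Lambda(u)$. Moreover, for $0<\gamma\le1$,
$$|\sigma^{-2}(u;g)-\sigma^{-2}(u;h)|\le\frac1c\min\Big\{1,\frac{\Lambda(u)d_H(g,h)}c\Big\}\le C\Lambda(u)^\gamma d_H(g,h)^\gamma .$$
So Theorem 2.4 applies whenever $E\Lambda(U_1)^{3+2\gamma}<\infty$ and $(H,d_H^\gamma)$ satisfies the entropy condition.

With $\gamma=1$, this is the theorem of FT for every $H$ they allow, under $E\Lambda(U_1)^5<\infty$. They use the exponent five for time series, but print four for regression. With $\gamma=1/2$, four moments suffice if $\log N(H,d_H,\eta)=O(\eta^{-a})$ for some $a<1$, and in particular for bounded Euclidean $H$.

For general $H$, the exponent five cannot be lowered.

**Proposition 2.6.** *There are an i.i.d. regression model and a consistent $\hat h_n$ satisfying the assumptions of Theorem 2.9 of FT, with $E\Lambda(U_1)^q<\infty$ for every $q<5$, such that $\sqrt n(\tilde\theta_n-\theta_0)$ is not tight.*

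Here conditions on the random variable $c_n$ are read as in (2.1). The proof is in Subsection 5.2.

## 3 Applications to time series models

Let $(X_i,Z_i)$ be adapted to a filtration $(\mathcal F_i)$, where $Z_i\in\mathbb R^p$ collects covariates and functions of lagged values. Put $x_i=X_i$ and $z_i=Z_{i-1}$, and consider the model
$$x_i=S(z_i;\theta_0)+\epsilon_i,\qquad E[\epsilon_i\mid\mathcal F_{i-1}]=0,\qquad E[\epsilon_i^2\mid\mathcal F_{i-1}]=\sigma^2(z_i;h_0),$$
with $S$ continuously differentiable in $\theta$. The first step uses
$$\psi_n(\theta)=\frac1n\sum_{i=1}^n\partial_\theta S(z_i;\theta)\{x_i-S(z_i;\theta)\}.$$
Theorem 2.2 still holds, since its proof does not use the form of $\psi_n$.

As in FT, the variance depends on $z$ only through $u=z_{T_0}$, and so does $S(z;\theta)$ when $\theta$ is supported on $T_0$. For such $\theta$, write $\vartheta=\theta_{T_0}$, $S(u;\vartheta)=S(z;\theta)$ and $\dot S=\partial_\vartheta S$. Put $U_i=Z_{iT_0}$ and $u_i=z_{iT_0}$. The model restricted to $T_0$ does not vary with $n$.

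Let the weight $w(u;\vartheta,h)$ be either $\dot S(u;\vartheta)$ or $\dot S(u;\vartheta)/\sigma^2(u;h)$, and put $w_0=w(\cdot\,;\vartheta_0,h_0)$. The estimator $\tilde\theta_n$ vanishes outside $\hat T_n$. On $\{\hat T_n=T_0\}$, its sub-vector $\tilde\vartheta_n\in\Theta_{T_0}$ is assumed to solve, outside an event of vanishing probability,
$$\sum_{i=1}^nw(u_i;\vartheta,\hat h_n)\{x_i-S(u_i;\vartheta)\}=0.\tag{3.1}$$

**Assumption 3.1.**

(i) The set $\Theta_{T_0}$ is compact, $\sigma^2\ge c>0$, and Assumption 2.3(ii) holds.

(ii) A measurable function $\Lambda(u)\ge1$ bounds $|S|$, $\|\dot S\|_2$, and the Lipschitz constants of $\dot S(u;\cdot)$ and $\sigma^2(u;\cdot)$. Uniformly in $u$,
$$|S(u;\vartheta)-S(u;\vartheta_0)-\dot S(u;\vartheta_0)^\top(\vartheta-\vartheta_0)|\le\Lambda(u)\,o(\|\vartheta-\vartheta_0\|_2).$$

(iii) There is a probability measure $\mu$ such that the time averages of $g(U)$ converge in probability to $\int g\,d\mu$ for every $g\in L^1(\mu)$.

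(iv) The matrix $J=\int w_0(u)\dot S(u;\vartheta_0)^\top\mu(du)$ is invertible. The function
$$A(\vartheta)=\int w(u;\vartheta,h_0)\{S(u;\vartheta)-S(u;\vartheta_0)\}\,\mu(du)$$
is bounded away from zero outside each neighborhood of $\vartheta_0$.

Put $\Gamma=\int w_0(u)w_0(u)^\top\sigma^2(u;h_0)\,\mu(du)$. For the weight $\dot S/\sigma^2$, we have $\Gamma=J$.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 and condition (2.1) hold, with $\sigma^2(\cdot\,;h_0)\le\Lambda$ and $\int\Lambda^5d\mu<\infty$. Suppose that $\zeta_i=w_0(u_i)\epsilon_i$ satisfies, for every $\eta>0$,*
$$\frac1n\sum_{i=1}^nE\big[\|\zeta_i\|_2^2\,1\{\|\zeta_i\|_2>\eta\sqrt n\}\mid\mathcal F_{i-1}\big]\to^p0.\tag{3.2}$$
*Then $\sqrt n(\tilde\theta_n-\theta_0)\to^d\iota G$ in $\ell^2$, where $G\sim\mathcal N_s(0,J^{-1}\Gamma J^{-1})$.*

The proof is in Subsection 5.3.

**Remark 3.3.** This is the conclusion of Theorem 3.10 of FT. The second step assumptions differ from theirs in two places. The weight in $A(\vartheta)$ is the one used in (3.1), evaluated at $\vartheta$ as in their diffusion section, whereas their time series section prints $\vartheta_0$. Also, (3.2) replaces their fourth moment condition on the invariant law. It holds automatically if the $(u_i,\epsilon_i)$ are identically distributed.

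## 4 Applications to models of diffusion processes

Suppose that
$$dX_t=S(Z_t;\theta_0)\,dt+\sigma(Z_t;h_0)\,dW_t,$$
where $W$ is a standard Brownian motion, and that $(X,Z)$ is observed at the times $t_i=i\Delta_n$, $0\le i\le n$. Put $x_i=(X_{t_i}-X_{t_{i-1}})/\Delta_n$, $z_i=Z_{t_{i-1}}$ and $U_t=Z_{tT_0}$. We keep the other conventions and the estimators of Section 3, with $w=\dot S/\sigma^2$. Then
$$x_i=S(u_i;\vartheta_0)+\Delta_n^{-1/2}\epsilon_i+b_i,\tag{4.1}$$
where
$$\epsilon_i=\frac1{\sqrt{\Delta_n}}\int_{t_{i-1}}^{t_i}\sigma(U_t;h_0)\,dW_t,\qquad b_i=\frac1{\Delta_n}\int_{t_{i-1}}^{t_i}\{S(U_t;\vartheta_0)-S(u_i;\vartheta_0)\}\,dt .$$
The time series model also has the form (4.1), with $\Delta_n=1$ and $b_i=0$.

**Assumption 4.1.**

(i) $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$.

(ii) The functions $S$, $\dot S$ and $\sigma^2$ are Lipschitz in $u$, uniformly in $(\vartheta,h)$.

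(iii) $\sup_tE[\Lambda(U_t)^8+\sigma^4(U_t;h_0)]<\infty$, and $E\|U_t-u_i\|_2^2\le C\Delta_n$ for all $i$ and $t\in[t_{i-1},t_i]$.

**Theorem 4.2.** *Let Assumptions 2.1, 3.1 and 4.1 and condition (2.1) hold. Then $\sqrt{n\Delta_n}(\tilde\theta_n-\theta_0)\to^d\iota G$ in $\ell^2$, where $G\sim\mathcal N_s(0,J^{-1})$.*

The proof is in Subsection 5.3.

**Remark 4.3.** (i) This is the conclusion of Theorem 4.9 of FT. We have added to their list the bounds that underlie the results they quote from Nishiyama (2009). These are an envelope for $S$ and $\dot S$, and moment and increment bounds for the restricted model that do not depend on $p$.

(ii) Assumption 2.1 can be checked in the same way for both models. For convex $\Theta$, part (ii) follows from the Hessian conditions of FT by the mean value theorem. With $g_i=\partial_\theta S(z_i;\theta_0)$, Lemma 5.1 and (4.1) give
$$E\|\psi_n(\theta_0)\|_\infty\le\Big\{\frac{2\log(2p)}{n\Delta_n}\max_iE\|g_i\epsilon_i\|_\infty^2\Big\}^{1/2}+\max_iE\|g_ib_i\|_\infty .$$
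So part (i) holds whenever the right-hand side is $o(\lambda_n)$.

## 5 Proofs

### 5.1 Maximal inequalities

**Lemma 5.1.** *Let $\xi_1,\dots,\xi_n$ be martingale differences in $\mathbb R^m$ with $\sum_iE\|\xi_i\|_\infty^2\le K$. Then*
$$E\Big\|\sum_{i=1}^n\xi_i\Big\|_\infty\le\sqrt{2K\log(2m)} .$$

*Proof.* Let $F(x)=\log\sum_j(e^{x_j}+e^{-x_j})$, so that $F(x)\ge\|x\|_\infty$ and $F(0)=\log(2m)$. The number $y^\top\nabla^2F(x)y$ is the variance of a variable taking the values $\pm y_j$ with probabilities $e^{\pm x_j-F(x)}$. It is therefore at most $\|y\|_\infty^2$, and Taylor's formula gives
$$F(x+y)\le F(x)+\nabla F(x)^\top y+\tfrac12\|y\|_\infty^2 .$$
Take $x=a\sum_{l<i}\xi_l$ and $y=a\xi_i$ with $a>0$. The gradient is bounded and predictable, so the linear term has mean zero. Summing over $i$ yields $aE\|\sum_i\xi_i\|_\infty\le\log(2m)+a^2K/2$. Now optimize over $a$. ∎

In the next lemma, everything except $(H,d_H)$ and $h_0$ may depend on $n$.

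**Lemma 5.2.** *Let $(H,d_H)$ satisfy the entropy condition, and let $h_0\in H$. Let $\epsilon_i$ be adapted to $(\mathcal F_i)$, with $\sigma_i^2=E[\epsilon_i^2\mid\mathcal F_{i-1}]<\infty$ and $E[\epsilon_i\mid\mathcal F_{i-1}]=0$. Let $w_i(h)\in\mathbb R^s$ and $L_i$ be $\mathcal F_{i-1}$-measurable, where $s$ is fixed, and suppose that*
$$\|w_i(g)-w_i(h)\|_2\le L_i\,d_H(g,h)\quad(g,h\in H),\qquad Q_n:=\frac1n\sum_{i=1}^nL_i^2\sigma_i^2=O_p(1).$$
*Put $M_n(h)=n^{-1/2}\sum_iw_i(h)\epsilon_i$. For any random $\hat h_n\in H$, the difference $M_n(\hat h_n)-M_n(h_0)$ is $O_p(1)$. It is $o_p(1)$ if $d_H(\hat h_n,h_0)=o_p(1)$.*

*Proof.* We may take $s=1$ and, after rescaling the metric, $\operatorname{diam}H\le1$. Suppose first that $EQ_n\le K$.

Let $H_0=\{h_0\}$. For $k\ge1$, let $H_k$ be a $2^{-k}$-net that contains $h_0$ and has at most $N_k=1+N(H,d_H,2^{-k})$ points. With $0/0=0$, put
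$$D_k=\max_{g\in H_k,\ g'\in H_{k-1}}\frac{|M_n(g)-M_n(g')|}{d_H(g,g')} .$$
There are at most $N_k^2$ quotients, and the $i$th summand of each is bounded by $n^{-1/2}L_i|\epsilon_i|$. Since $2N_k^2\le N_k^3$, Lemma 5.1 gives $ED_k\le\sqrt{6K\log N_k}$.

Let $d_H(h,h_0)\le r$, and let $h_k$ be a point of $H_k$ nearest to $h$. Because $h_0\in H_k$, we have $d_H(h_k,h)\le r\wedge2^{-k}$. Every path of $M_n$ is Lipschitz, so $M_n(h_k)\to M_n(h)$ and
$$|M_n(h)-M_n(h_0)|\le\sum_{k\ge1}|M_n(h_k)-M_n(h_{k-1})|\le3\sum_{k\ge1}(r\wedge2^{-k})D_k .$$
The last expression does not depend on $h$. Its mean is at most $\sqrt K\,\omega(r)$, where
$$\omega(r)=3\sum_{k\ge1}(r\wedge2^{-k})\sqrt{6\log N_k}.$$
By the entropy condition and dominated convergence, $\omega$ is finite and $\omega(r)\to0$ as $r\to0$.

In general, multiply $w_i$ and $L_i$ by the predictable indicator of $\{n^{-1}\sum_{l\le i}L_l^2\sigma_l^2\le K\}$. This reduces to the case above and changes nothing on $\{Q_n\le K\}$. By Markov's inequality,
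$$P(|M_n(\hat h_n)-M_n(h_0)|>\eta)\le P(Q_n>K)+P(d_H(\hat h_n,h_0)>r)+\frac{\sqrt K\,\omega(r)}\eta .$$
Choose $K$ large. For the first claim, take $r=1$ and $\eta$ large. For the second, fix $\eta$, take $r$ small and let $n\to\infty$. ∎

This completes the proof of the main theorem. The remaining subsections concern its sharpness and its extensions.

### 5.2 Proofs for Section 2

*Proof of Proposition 2.6.* For $k\ge1$, divide $B_k=[2^k,2^{k+1})$ into $m_k=\lceil4^kk^{-4}\rceil$ cells of equal length. Let $U_i$ fall in $B_k$ with probability $\pi_k$ proportional to $k^72^{-5k}$, and be uniform there.

Put $h_0=1/k$ on $B_k$. Let $\mathcal H_k$ consist of the $2^{m_k}$ functions that equal $h_0$ outside $B_k$ and are identically $0$ or identically $2^{-k}$ on each cell of $B_k$. Give $H=\{h_0\}\cup\bigcup_k\mathcal H_k$ the uniform metric, and set
$$\sigma^2(u;h)=1+2^kh(u)\quad(u\in B_k),\qquad\sigma^2(u;h)=1\quad(u<2).$$
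Using independent fair signs, let $Z_i=(U_i,\pm1)^\top$ and $\epsilon_i=\pm\sigma(U_i;h_0)$. Take $\Theta=[-1,1]^2$ and $\theta_0=(1/2,0)^\top$.

We first check the assumptions. We have $\sigma^2\ge1$ and $0<I<\infty$. The function $\Lambda(u)=1+|u|$ is an envelope as in Remark 2.5(iii), and has all moments of order below five. The Gram matrix converges to $\operatorname{diag}(EU_1^2,1)$, and $\psi_n(\theta_0)=O_p(n^{-1/2})$. Since $\|v_{T_0}\|_1\|v\|_\infty\le\|v\|_2^2$, the first step conditions hold with $\delta=1/2$, $\lambda_n=n^{-1/4}$ and $\tau_n=1/8$.

The set $\mathcal H_k$ has diameter $2^{-k}$ and lies within distance $1/k$ of $h_0$. Hence
$$N(H,d_H,2^{-l})\le1+2^l+\sum_{k\le l}2^{m_k}.$$
So $\sqrt{\log N(H,d_H,2^{-l})}=O(2^ll^{-2})$, and the entropy condition holds.

We now define $\hat h_n$. For large $k$ and $n=n_k:=\lceil m_k/\pi_k\rceil$, let $V_j$ be the sum of $U_i(Y_i-U_i/2)=U_i\epsilon_i$ over the observations in the $j$th cell of $B_k$. Let $\hat h_n\in\mathcal H_k$ equal $0$ on that cell if $V_j>0$, and $2^{-k}$ otherwise. For all other $n$, let $\hat h_n=h_0$. This statistic is consistent, since $d_H(\hat h_{n_k},h_0)\le1/k$.

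For $n=n_k$, the weight on the $j$th cell is $1$ if $V_j>0$ and $1/2$ otherwise. That cell therefore contributes $\frac34V_j+\frac14|V_j|$, and
$$M_n(\hat h_n)=M_n'+\frac1{4\sqrt n}\sum_j|V_j| .$$
Here $M_n'$ uses a nonrandom weight function bounded by one, so $E(M_n')^2\le E[U_1^2\epsilon_1^2]<\infty$.

Let $\nu$ count the cells of $B_k$ that contain exactly one observation. With $\rho=\pi_k/m_k$,
$$E\nu/m_k=n\rho(1-\rho)^{n-1}\to e^{-1}>1/3 .$$
As $\nu\le m_k$, we get $P(\nu\ge m_k/6)\ge1/6$ for large $k$. Each such cell has $|V_j|\ge(8^k/k)^{1/2}$. On this event,
$$\frac1{\sqrt n}\sum_j|V_j|\ge\frac{m_k}{6\sqrt n}\Big(\frac{8^k}k\Big)^{1/2}\asymp\Big(\frac{m_k\pi_k8^k}k\Big)^{1/2}\asymp k .$$
Thus $M_n(\hat h_n)$ is not tight.

On the other hand, $n^{-1}E\sum_j|V_j|\le E[|U_1\epsilon_1|1\{U_1\in B_k\}]\to0$, so $M_n(\hat h_n)=o_p(\sqrt n)$. Also $J_n(\hat h_n)\to^pI$ as in the proof of Theorem 2.4, because $E[U_1^2\Lambda(U_1)]<\infty$. The exact root $1/2+n^{-1/2}M_n(\hat h_n)/J_n(\hat h_n)$ therefore lies in $[-1,1]$ with probability tending to one, and its rescaled error is not tight. ∎

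### 5.3 Proofs for Sections 3 and 4

We use the ordinary martingale central limit theorem (Hall and Heyde, 1980, Chapter 3). It states that if a martingale difference array $\zeta_i$ satisfies (3.2), and $n^{-1}\sum_iE[\zeta_i\zeta_i^\top\mid\mathcal F_{i-1}]\to^p\Gamma$ for a constant matrix $\Gamma$, then $n^{-1/2}\sum_i\zeta_i\to^d\mathcal N_s(0,\Gamma)$. Finite conditional second moments suffice, by the stopping used in Lemma 5.2.

*Proof of Theorems 3.2 and 4.2.* Write both models as (4.1). Let $r_n=\sqrt{n\Delta_n}$, let $\sigma_i^2$ be the conditional variance of $\epsilon_i$, and put
$$M_n(\vartheta,h)=\frac1{\sqrt n}\sum_iw(u_i;\vartheta,h)\epsilon_i,\qquad A_n(\vartheta,h)=\frac1n\sum_iw(u_i;\vartheta,h)\{S(u_i;\vartheta)-S(u_i;\vartheta_0)\}.$$
The weight is bounded by $C\Lambda$ and is $C\Lambda^2$-Lipschitz on $\Theta_{T_0}\times H$ with the maximum metric. This space satisfies the entropy condition, since a product of nets is a net. We verify the following facts below.

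(a) $n^{-1}\sum_i\Lambda(u_i)^4(1+\sigma_i^2)=O_p(1)$ and $n^{-1}\sum_i\Lambda(u_i)|b_i|=o_p(r_n^{-1})$.

(b) $n^{-1}\sum_iw_0(u_i)\dot S(u_i;\vartheta_0)^\top\to^pJ$ and $\sup_\vartheta\|A_n(\vartheta,h_0)-A(\vartheta)\|_2\to^p0$.

(c) $M_n(\vartheta_0,h_0)\to^d\mathcal N_s(0,\Gamma)$.

By Theorem 2.2, we may work on $\{\hat T_n=T_0\}$. By (a), equation (3.1) becomes
$$r_nA_n(\tilde\vartheta_n,\hat h_n)=M_n(\tilde\vartheta_n,\hat h_n)+o_p(1).\tag{5.1}$$
The right-hand side is $O_p(1)$ by Lemma 5.2, (a) and (c). Replacing $\hat h_n$ by $h_0$ changes $A_n$ by at most $Cd_H(\hat h_n,h_0)\,n^{-1}\sum_i\Lambda(u_i)^3=o_p(1)$. Hence $A(\tilde\vartheta_n)\to^p0$ by (b), and so $\tilde\vartheta_n\to^p\vartheta_0$.

Lemma 5.2 now shows that the right-hand side of (5.1) is $M_n(\vartheta_0,h_0)+o_p(1)$. Put $R_n=r_n(\tilde\vartheta_n-\vartheta_0)$. By Assumption 3.1(ii), (a) and (b), the left-hand side is $JR_n+o_p(1)\|R_n\|_2$. Since $J$ is invertible, $R_n=O_p(1)$, and then $R_n=J^{-1}M_n(\vartheta_0,h_0)+o_p(1)$. Applying $\iota$ gives both theorems.

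*Verification for time series.* Ergodicity gives (a), the first part of (b), and the convergence of the conditional covariances to $\Gamma$. With (3.2), this also gives (c).

Let $f(u,\vartheta)$ be the integrand defining $A$. It is bounded by $C\Lambda(u)^2$ and uniformly continuous in $\vartheta$. By dominated convergence, the $\mu$-integral of
$$\sup_{\|\vartheta-\vartheta'\|_2<\eta}\|f(u,\vartheta)-f(u,\vartheta')\|_2$$
tends to zero with $\eta$. Apply ergodicity to this function, and to $f(\cdot,\vartheta)$ for $\vartheta$ in a finite $\eta/2$-net. This proves the second part of (b).

*Verification for diffusions.* Assumption 4.1, Jensen's inequality and the Burkholder–Davis–Gundy inequality give
$$Eb_i^2\le C\Delta_n,\qquad E|\sigma_i^2-\sigma^2(u_i;h_0)|^2\le C\Delta_n,\qquad E\epsilon_i^4\le C.\tag{5.2}$$
Then (a) follows from the Cauchy–Schwarz inequality and $r_n\Delta_n^{1/2}\to0$.

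Ergodicity applied to $\Lambda^8\wedge m$, with $m\to\infty$, shows that $\int\Lambda^8d\mu<\infty$. So the preceding argument proves (b) for time averages over $[0,n\Delta_n]$. Each integrand $g$ in (b) satisfies
$$\|g(u)-g(u')\|_2\le C\{\Lambda(u)+\Lambda(u')\}^2\|u-u'\|_2,$$
uniformly in $\vartheta$. By Assumption 4.1(iii), the sample means differ from the time averages by $O_p(\Delta_n^{1/2})$, again uniformly in $\vartheta$. This proves (b).

Finally, (b) and (5.2) give $n^{-1}\sum_iw_0(u_i)w_0(u_i)^\top\sigma_i^2\to^pJ=\Gamma$. Hölder's inequality gives
$$E\|w_0(u_i)\epsilon_i\|_2^{8/3}\le C\{E\Lambda(u_i)^8\}^{1/3}\{E\epsilon_i^4\}^{2/3}\le C,$$
which implies (3.2), and hence (c). ∎
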